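# Tracking Persistent, Separable Activities Without Feedback: Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An activity tracker must know what its user is working on, although users often fail to announce a switch. TaskPredictor2 learns to detect such switches from a continuing supply of declarations and corrections. This paper shows that under three assumptions this feedback is almost unnecessary. Each of $K$ activities emits independent observations from its own unknown distribution. Each is separated exactly from the others by a set in a known class of VC dimension $d$. The running average length of the visits to each activity exceeds two steps by a known constant. The schedule is otherwise arbitrary and may be adaptive.

We give a tracker that receives no labels and invents fewer than $2K$ tags. Once each tag is named, it errs with high probability on $O(Kd\log^2T)$ of $T$ steps, however many switches occur. For large $T$, even full supervision leaves $\Omega(Kd\log T)$ mistakes in the worst case. The number two cannot be lowered: at mean visit length two, trackers without feedback and with few tags can be forced to make $\Omega(T)$ mistakes. The guarantee is statistical, since the tracker enumerates $T^{O(d)}$ candidate sets.

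**Author Keywords:** Activity recognition, online learning, unsupervised learning, mistake bounds

## INTRODUCTION

A desktop activity manager such as TaskTracer files each document under the activity that is current when the document is used. Shen et al. [10] built TaskPredictor2 to catch the switches that the user forgets to declare. It trains on declared switches, on corrections made in a timeline, and on the ten minutes after each of these. Its mistake bound presupposes that errors get corrected, so its accuracy is paid for with the user's attention.

The ten-minute rule and the predictor's switch penalty rest on the same fact: people stay with an activity for a while. The main user in [10] made 3,657 switches in 65,049 observations, about 18 observations per visit. This paper asks how much supervision that fact can replace.

Learning from temporal persistence is an old idea [6], and three lines of theory come close to our question.

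The first is co-training. Blum and Mitchell [4] observed that when two views are independent given the label, a prediction from one is a randomly corrupted label for the other. Balcan and Blum [3] showed that one labeled example can then suffice. These results concern i.i.d. pairs of views and two classes.

The second recovers the hidden states of a Markov process. It includes clustering in block Markov chains [9], decoding states from the distribution of their predecessors [5], and the loss of identifiability near the i.i.d. case [2]. These results assume fixed stochastic dynamics.

The third lets an adversary move among a bounded number of distributions [11], or change the distribution a bounded number of times [1]. Here the learner is given the labels.

We take the predecessor statistic from the first two lines and the adversary from the third. We know of no earlier mistake bound that needs neither labels nor a stochastic model of switching. The paper answers four questions under the assumptions in the abstract:

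- **Interruption cost: how often must the user be consulted?** Fewer than $2K$ times in total, once to name each tag (Theorem 1).
- **Accuracy: what is lost without corrections?** For a fixed degree of persistence and large $T$, at most one logarithmic factor in the worst-case mistake bound (Theorems 1 and 2).
- **Persistence: how long must visits be?** More than two steps on average. If a fraction $\frac12-\gamma$ of each activity's steps begin a visit, the worst-case cost grows as $\gamma^{-2}$ for trackers with few tags (Theorems 1 and 2).
- **Retroactive correction: what if visits are shorter?** Then $O(K\log T)$ complete reviews of the timeline suffice, for any schedule (Theorem 3).

## SYSTEM ARCHITECTURE

Let $\mathcal C$ be a known class of subsets of an observation space, with VC dimension at most $d\ge1$ and the usual measurability properties. The horizon $T\ge2$ is known. The model has four components.

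- The **Activities** $1,\dots,K$, where $K\le T$, have distributions $P_1,\dots,P_K$. There are sets $C_1,\dots,C_K\in\mathcal C$ with $P_j(C_j)=1$ and $P_i(C_j)=0$ for $i\ne j$. The distributions, the sets and $K$ are unknown. When $\mathcal C$ consists of halfspaces, this is one-versus-rest linear separability, with no margin required.
- The **Scheduler** picks the activity $y_t$ using the whole past, including the tracker's outputs, and private randomness. A fresh observation $x_t\sim P_{y_t}$ is then drawn.
- The **Tracker** sees $x_t$ and immediately outputs a tag or a blank. It never sees $y_t$. Whenever it creates a tag, it attaches a set of past steps to it.
- The **Namer** gives each tag the name of the most frequent activity among its attached steps. This is the user's only job, and the tracker does not use the answers.

Step $t$ is a *mistake* unless the output is a tag named $y_t$. Noticing a switch one step late is therefore a mistake.

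A *visit* is a maximal run of one activity. Let $n_j(t)$ be the number of steps, and $v_j(t)$ the number of visits, of activity $j$ up to time $t$. For $0<\gamma\le\frac12$ and $b\ge0$, the schedule is *$(\gamma,b)$-persistent* if

$$\sum_j\Big(v_j(t)-\big(\tfrac12-\gamma\big)n_j(t)\Big)_+\le b\qquad\text{for all }t\le T. \tag{1}$$

Up to the total slack $b$, each activity has mean visit length at least $2/(1-2\gamma)$. For example, if every completed visit lasts at least three steps, (1) holds with $\gamma=\frac16$ and $b=1$.

Random schedules are also covered. Suppose each step keeps the current activity with conditional probability at least $\frac12+2\gamma$. Then, by inequality (3) in the Appendix, (1) holds with probability at least $1-\delta$ for $b=K+K\ln(K/\delta)/(8\gamma)$.

## AN ONLINE LEARNING ALGORITHM

The scheduler can react to an observation, so it controls what comes after any region of the observation space. It cannot choose where in $C_j$ the next observation lands. All parts of one activity therefore have the same predecessors, statistically. Persistence adds that most of those predecessors belong to that activity. The tracker looks for sets with both properties.

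### Scoring Function and Certified Sets

Fix $\delta\in(0,\frac12)$ and a sufficiently large absolute constant $c$, and put

$$u=\left\lceil c\left(\frac{d\ln T+\ln(1/\delta)}{\gamma^2}+\frac b\gamma\right)\right\rceil .$$

For sets $A$ and $D$, define a count and a score:

$$N_t(D)=\sum_{s\le t}\mathbf 1[x_s\in D],\qquad F_t(A,D)=\sum_{s\le t}\big(2\cdot\mathbf 1[x_{s-1}\in A]-1\big)\mathbf 1[x_s\in D].$$

By convention $x_0$ lies in no set. At time $t$, the set $D$ is *heavy* if $N_t(D)\ge u$ and *light* otherwise. We say that $D$ *follows* $A$ if it is heavy and $F_t(A,D)\ge\gamma N_t(D)$. It *avoids* $A$ if it is heavy and $F_t(A,D)\le-\gamma N_t(D)$.

A set $C\in\mathcal C$ is *certified* at time $t$ if it passes two tests for every $B\in\mathcal C$:

- **Closure.** If $C\cap B$ is heavy, it follows $C$. If $B\setminus C$ is heavy, it avoids $C$.
- **Indivisibility.** It is not the case that $C\cap B$ follows $B$ while $C\setminus B$ avoids $B$.

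Both tests use only the observations.

The analysis needs one further count. Step $s$ is *young* if $n_{y_s}(s)\le20u$, and $Y_t(D)$ is the number of young steps $s\le t$ with $x_s\in D$. A bar over $N$, $F$ or $Y$ means that $\mathbf 1[x_s\in D]$ is replaced by $P_{y_s}(D)$. Let $\mathcal D=\{C\cap B,\ C\setminus B: C,B\in\mathcal C\}$, which contains $\mathcal C$, and let $\varepsilon=\gamma/50$.

**LEMMA 1.** *For any scheduler, with probability at least $1-\delta/2$, the following holds for all $t\le T$, $A\in\mathcal C$ and $D\in\mathcal D$. Each of $N_t(D)$, $F_t(A,D)$ and $Y_t(D)$ is within $\varepsilon(N_t(D)+u)$ of its barred version.*

**LEMMA 2.** *Suppose that (1) and the event of Lemma 1 hold. Then at every time $t$:*

*(a) Every $C_j$ is certified.*

*(b) If $C$ is certified and $C\cap C_j$ is heavy, then $C\setminus C_j$ and $C_j\setminus C$ are light.*

*(c) If $C$ is certified and heavy, and every $C\cap C_j$ is light, then $Y_t(C)\ge N_t(C)/3$.*

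All proofs are in the Appendix. By (b), a certified set that contains $u$ steps of an activity agrees with that activity on all but $2u$ steps of the entire history. Part (c) covers the other possibility, in which many barely used activities together imitate a single one.

### The Tracking Algorithm

The tracker keeps a decision list [8] of *rules*, each consisting of a set and a tag. It works at *levels* $L=500u,\ 1000u,\ 2000u,\dots$, up to $T$. Each level has its own collection of marked steps, initially empty. At step $t$ the tracker does the following.

1. Output the tag of the newest rule whose set contains $x_t$. If there is none, output a blank.
2. For each level $L$, while some certified $C$ has $N_t(C)=L$ and has at most $L/4$ of its steps marked at level $L$:
   - Create a level-$L$ rule with set $C$ and *support* $S=\{s\le t:x_s\in C\}$. Mark $S$ at level $L$.
   - If $S$ contains more than half of an earlier rule's support, use that rule's tag. Otherwise create a new tag and attach $S$ to it.

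Each pass through the loop marks new steps, so the loop terminates.

**THEOREM 1.** *In the model above, run the tracker with parameters $T,\gamma,b,\delta$. For every scheduler, the following holds with probability at least $1-\delta$. If the schedule is $(\gamma,b)$-persistent, then fewer than $2K$ tags are created, and the number of mistakes is*

$$O\!\left(K\log T\left(\frac{d\log T+\log(1/\delta)}{\gamma^2}+\frac b\gamma\right)\right).$$

The bound does not involve the number of switches. With visits of length three there can be about $T/3$ switches, and all but $O(Kd\log^2(T/\delta))$ are identified at the very step when they occur. No activity is required to have any minimum frequency.

Giving priority to the newest rule is what makes the bound linear in $K$. An old rule may overlap an activity that was rare when the rule was made. As that activity's count doubles, however, it normally acquires a newer rule that overrides the old one.

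### Pragmatic Issues

The proof shows that each tag needed for the bound has more than 99% of its attached steps in one activity. If the user can only label individual past steps, a vote over $O(\log(K/\delta))$ randomly chosen steps per tag names all these tags correctly with probability at least $1-\delta$.

A user's activity may also consist of several persistent, separable modes. The theorem then applies with $K$ equal to the number of modes.

The assumptions are idealized. Desktop observations are correlated within a visit, and some resources belong to several activities. Neither effect is covered in general. The tracker also stores its history and searches the at most $(t+1)^d$ traces of $\mathcal C$ on it. This takes polynomial time for halfspaces in fixed dimension, but it does not meet the constant-memory goal of [10].

## THEORETICAL EVALUATION

We compare the tracker with the best possible learners. In parts (b) and (c) below, a competing tracker may have its tags named in the most favorable way after the run. Some limit on tags is then necessary, since otherwise each step could have its own.

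**THEOREM 2.** *There is an absolute constant $c_0>0$ with the following property. Let $K$ and $d$ be even with $Kd\ge1/c_0$, let $0<\gamma\le\frac18$, and let $T\ge(Kd/\gamma)^6$. There are a class of VC dimension at most $d$ and a random instance, whose schedule is $(\gamma,1)$-persistent with probability at least $1-1/T$, such that:*

*(a) Every learner, even one told $y_t$ after each step, makes at least $c_0Kd\ln T$ expected mistakes.*

*(b) If $\gamma\le2^{-10}$, every tracker with no feedback and at most $c_0Kd/\ln K$ tags makes at least $c_0Kd\ln T/\gamma^2$ expected mistakes.*

*For the same class there is a second random instance. Its schedule consists of $K/2$ long blocks, within which each step keeps the current activity with probability exactly $\frac12$. On this instance:*

*(c) Every tracker with no feedback and at most $c_0Kd/\ln K$ tags makes at least $c_0T$ expected mistakes.*

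Take $b=1$ and $\delta=1/T$ in Theorem 1. For fixed $\gamma$, part (a) shows that correcting every error would improve its bound by at most a factor $O(\log T)$. When $d$ is at least a large constant times $\log K$, the limit on tags admits our tracker. Part (b) then shows that its dependence on $K$, $d$ and $\gamma$ is optimal up to the same factor, and part (c) places the threshold at mean visit length two.

Below the threshold, a timeline interface like that of [10] becomes useful. Define a *review* as an interruption that reveals all past activities.

**THEOREM 3.** *Keep the independence and separability assumptions, but allow any schedule. There is a learner that, with probability at least $1-\delta$, requests at most $K(\log_2T+1)$ reviews and makes $O(K\log T\,(d\log T+\log(1/\delta)))$ mistakes.*

## CONCLUSION

For separable activities with independent observations, a mean visit length above two makes the stream nearly as informative as a fully labeled one. This holds even when the switches are chosen adaptively. The user only has to name fewer than $2K$ tags. Open problems include the remaining logarithmic gap, overlapping activities, and an efficient tracker for high-dimensional halfspaces.

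## APPENDIX

We use two standard martingale bounds. Let $\xi_s\in\{0,1\}$ have conditional means $p_s$. For fixed real $\lambda$, the process $\exp\big(\lambda\sum\xi_s-(e^\lambda-1)\sum p_s\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-z}$,

$$\lambda\sum_{s\le n}\xi_s\le(e^\lambda-1)\sum_{s\le n}p_s+z\quad\text{for all }n. \tag{2}$$

If all $p_s\le\frac12-2\gamma$, Hoeffding's lemma with exponent $8\gamma$ gives in the same way, with probability at least $1-e^{-z}$,

$$\sum_{s\le n}\xi_s\le\big(\tfrac12-\gamma\big)n+\frac{z}{8\gamma}\quad\text{for all }n. \tag{3}$$

We discard a null event so that $x_s\in C_j$ exactly when $y_s=j$.

### Proof of Lemma 1

Generate the observations from $K$ independent stacks, where stack $j$ holds $T$ independent samples from $P_j$. Each step takes the next unused sample from the scheduled stack. Let $\nu=\sum_jP_j$.

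By Haussler's bound [7], a class of VC dimension at most $d$ has an $\alpha$-net of size at most $e(d+1)(2e/\alpha)^d$ under any probability measure. Apply this to $\nu/K$ with $\alpha=1/(KT)$. We obtain $\mathcal C_0\subseteq\mathcal C$ of size $T^{O(d)}$ such that each $C\in\mathcal C$ has some $C_0\in\mathcal C_0$ with $\nu(C\triangle C_0)\le1/T$.

We claim that, with probability at least $1-\delta/4$, every $E=C\triangle C'$ with $C,C'\in\mathcal C$ and $\nu(E)\le1/T$ contains fewer than $k$ stack samples, where $k=O(d\ln T+\ln(1/\delta))$.

To see this, draw an independent copy of the stacks. A fixed such $E$ contains at most one sample of the copy in expectation, and hence contains at most one with probability at least $\frac12$. Pair each sample with its copy and swap the pairs at random. If $E$ meets at least $k$ pairs, the copy receives at most one point of $E$ with probability at most $(k+1)2^{-k}$. By Sauer's lemma there are at most $(2KT+1)^{2d}$ traces to consider. The claim therefore fails with probability at most $2(2KT+1)^{2d}(k+1)2^{-k}$, which is at most $\delta/4$ for a suitable $k$.

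Now consider $Z_t=\sum_{s\le t}w_s\mathbf 1[x_s\in D]$, where $w_s$ is $1$, or $\mathbf 1[x_{s-1}\in A]$, or the indicator that $s$ is young. In each case $w_s$ and $y_s$ are determined before $x_s$ is drawn. Let $\eta=\varepsilon/4$. Apply (2) with $\lambda=\pm\eta$ to all choices of $A$ and $D$ built from $\mathcal C_0$. With probability at least $1-\delta/4$, all of them satisfy, for every $t$,

$$|Z_t-\bar Z_t|\le\eta\bar Z_t+O\big(d\ln T+\ln(1/\delta)\big)/\eta .$$

Replacing $A$ and the two sets defining $D$ by their net approximations changes $Z_t$ by at most $3k$ and $\bar Z_t$ by at most $k+2$. For large $c$, it follows that

$$|Z_t-\bar Z_t|\le\eta(\bar N_t(D)+u)$$

for all $A\in\mathcal C$ and $D\in\mathcal D$.

The case $w_s=1$ gives $\bar N_t(D)+u\le(N_t(D)+u)/(1-\eta)$. The score $F_t$ is twice one such sum minus another. Since $3\eta/(1-\eta)\le\varepsilon$, the lemma follows. □

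### Proof of Lemma 2

We omit $t$. Let $a_i(A)$ count the steps $s\le t$ with $y_s=i$ and $x_{s-1}\in A$. Then

$$\bar N(D)=\sum_in_iP_i(D),\qquad \bar F(A,D)=\sum_iP_i(D)\big(2a_i(A)-n_i\big). \tag{4}$$

For heavy $D\in\mathcal D$, the errors in Lemma 1 are at most $2\varepsilon N(D)$. For light $D\in\mathcal D$,

$$\bar N(D)\le2u. \tag{5}$$

We first establish three facts about heavy sets in $\mathcal D$.

1. A subset of $C_j$ follows $C_j$.
2. A set disjoint from $C_j$ avoids $C_j$.
3. For any $A\in\mathcal C$, it is impossible for one subset of $C_j$ to follow $A$ while another avoids $A$.

We have $a_j(C_j)=n_j-v_j$, and $a_i(C_j)\le v_i$ for $i\ne j$. By (1) and (4),

$$\pm\bar F(C_j,D)\ge2\gamma\bar N(D)-2b,$$

with the plus sign in fact 1 and the minus sign in fact 2. For large $c$ we have $2b\le\varepsilon u\le\varepsilon N(D)$. Hence $\pm F(C_j,D)\ge(2\gamma-5\varepsilon)N(D)\ge\gamma N(D)$, which proves both facts.

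For $D\subseteq C_j$, equation (4) gives $\bar F(A,D)=P_j(D)(2a_j(A)-n_j)$. Since $2\varepsilon<\gamma$, following $A$ forces $2a_j(A)>n_j$, and avoiding $A$ forces $2a_j(A)<n_j$. This proves fact 3.

*(a)* Facts 1 and 2 give closure. Fact 3 gives indivisibility.

*(b)* The set $C\cap C_j$ follows $C_j$ by fact 1. If $C\setminus C_j$ were heavy, it would avoid $C_j$ by fact 2, violating indivisibility.

By closure, $C\cap C_j$ also follows $C$. If $C_j\setminus C$ were heavy, it would avoid $C$ by closure, contradicting fact 3.

*(c)* Write $N=N(C)$. By (5), $n_iP_i(C)=\bar N(C\cap C_i)\le2u$ for all $i$. Thus $P_i(C)\le\frac1{10}$ whenever $n_i>20u$. All steps of the remaining activities are young. Since $\sum_ia_i(C)\le N$ and $a_i(C)\le n_i$,

$$\sum_iP_i(C)a_i(C)\le\frac N{10}+\bar Y(C).$$

Closure with $B=C$ gives $F(C,C)\ge0$. Therefore

$$0\le\frac N5+2\bar Y(C)-\bar N(C)+2\varepsilon N\le2Y(C)-\Big(\frac45-8\varepsilon\Big)N.$$

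As $\varepsilon\le\frac1{100}$, we obtain $Y(C)\ge N/3$. □

### Proof of Theorem 1

Assume (1) and the event of Lemma 1. For a rule $R$, let $C_R$ be its set and $t_R$ its creation time. Call $R$ *genuine for $j$* if its support contains at least $u$ steps of activity $j$. Call it *spurious* if it is genuine for no activity.

By Lemma 2(b), the support of a rule genuine for $j$ omits fewer than $u$ of the $j$-steps up to $t_R$ and includes fewer than $u$ other steps. In particular, $j$ is unique.

**Tags.** Compare a new support $S$ with an earlier support $S'$.

- If both rules are genuine for $j$, then $|S\cap S'|>|S'|-2u>|S'|/2$.
- If exactly one is genuine for $j$, the intersection contains fewer than $u$ steps of $j$ and fewer than $u$ other steps. Then $|S\cap S'|<2u<|S'|/2$.

By induction, all rules genuine for $j$ share one tag, which no other rule uses. The first of them creates that tag. More than a fraction $1-\frac1{500}$ of its support belongs to $j$, so the tag is named $j$.

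**Number of rules.** At each level there is at most one rule genuine for $j$, because a second would have more than $L/2$ marked steps.

By Lemma 2(c), a spurious level-$L$ rule marks at least $L/3-L/4=L/12$ young steps not previously marked at that level. There are at most $20Ku$ young steps, so there are at most $240Ku/L$ such rules. Summing over levels gives at most $0.96K$ spurious rules. Hence there are fewer than $2K$ tags.

Give a genuine rule weight $\omega(R)=u$, and a spurious level-$L$ rule weight $\omega(R)=L$. At each level,

$$\sum_R\omega(R)\le241Ku. \tag{6}$$

By (4), (5) and Lemma 1, each rule satisfies

$$\sum_{j:\ R\text{ not genuine for }j}n_j(t_R)P_j(C_R)\le2\omega(R). \tag{7}$$

A rule genuine for $j$ also satisfies

$$n_j(t_R)\big(1-P_j(C_R)\big)\le2u. \tag{8}$$

**Stages.** The first $500u$ steps of each activity contribute at most $500Ku$ mistakes. Divide the other steps into stages: stage $(j,L)$ consists of the steps $s$ with $y_s=j$ and $L<n_j(s)\le2L$. A nonempty stage is *covered* if a level-$L$ rule genuine for $j$ exists at the end of the step when $n_j$ reaches $L$. Otherwise it is *blocked*.

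**Blocked stages.** When $n_j$ reaches $L$, the set $C_j$ is certified and has count $L$. After the loop ends, more than $L/4$ of its steps must therefore be marked at level $L$.

In a blocked stage these marks come from rules not genuine for $j$. A rule $R$ marks at most $\omega(R)$ steps of activities for which it is not genuine. Each stage has at most $L$ steps, so by (6) the blocked stages of one level have at most $4\cdot241Ku$ steps in total.

**Covered stages.** Let $s$ lie in a covered stage $(j,L)$, and let $R$ be the first level-$L$ rule genuine for $j$. Let $\xi_s$ indicate that one of the following occurs:

- $x_s\notin C_R$;
- $x_s\in C_{R'}$ for some rule $R'$ that was created after $R$ and before step $s$, and is not genuine for $j$.

Set $\xi_s=0$ outside covered stages. Every mistake in a covered stage has $\xi_s=1$. The region defining $\xi_s$ is determined before $x_s$ is drawn, and its definition does not depend on the events assumed above. Let $p_s$ be its conditional probability.

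Since $n_j(t_R)\ge L-u\ge L/2$, both $R$ and every later rule $R'$ satisfy

$$n_j(s)\le4n_j(t_R)\le4n_j(t_{R'}). \tag{9}$$

Thus any given rule $Q$ is involved in at most $4n_j(t_Q)$ steps of activity $j$. By (7) and (8), its contribution to $\sum_sp_s$ is at most $8\omega(Q)+8u\le16\omega(Q)$. There are $O(\log T)$ levels, so (6) gives

$$\sum_sp_s=O(Ku\log T).$$

Finally, (2) with $\lambda=1$ gives $\sum_s\xi_s\le2\sum_sp_s+\ln(2/\delta)$ with probability at least $1-\delta/2$. Adding the initial, blocked and covered steps gives $O(Ku\log T)$ mistakes. □

### Proof of Theorem 2

**Activities.** Split the activities into $K/2$ pairs. Give each pair $d/2$ private copies of the circle $\mathbb R/\mathbb Z$, so that there are $J=Kd/4$ circles. A member of $\mathcal C$ selects one pair and a half-open half circle on each of its circles. A shattered set lies within one pair and has at most two points per circle. The VC dimension is therefore at most $d$.

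Choose independent uniform angles $\theta_1,\dots,\theta_J$. On circle $i$, let $h=1$ on $[\theta_i,\theta_i+\frac12)$ and $h=-1$ elsewhere. The two activities of a pair have densities $1+h$ and $1-h$ with respect to the uniform distribution on that pair's circles.

**Schedule.** First run each activity for $w=\lceil2\ln T/\gamma\rceil$ warm-up steps. Then proceed in rounds with $\ell=1,2,4,\dots$, giving each pair one block of $\ell$ steps per round. A block starts with a uniformly random member of its pair and thereafter keeps the current member with probability $\frac12+2\gamma$. Within a block, the observations have transition density $1+4\gamma h(x)h(x')$.

During warm-up, the sum in (1) is at most 1. Afterward, $v_j$ is at most $\log_2T+3$ plus the number of exits from $j$ inside blocks. By (3), with probability at least $1-1/T$, for all activities and times these exits number at most

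$$\big(\tfrac12-\gamma\big)(n_j-w)+\frac{\ln(KT)}{8\gamma}.$$

The choice of $w$ then gives $v_j\le(\frac12-\gamma)n_j$. This proves persistence.

Call a round *usable* if $(d+w)/\gamma^2\le\ell\le T/(2K)$. Such a round ends by time $T$. The ratio of the two limits is at least $\sqrt T/(8\ln T)$, so there are $\Omega(\log T)$ usable rounds. It suffices to bound the mistakes in each of them. We fix the learner's internal randomness.

**Hidden bits.** Given $\mu\le2/d$, write $\theta_i=\varphi_i+\sigma_i\mu d/4$, with independent uniform angles $\varphi_i$ and fair bits $\sigma_i$. Condition on $\varphi$. The bit $\sigma_i$ flips $h$ on two antipodal arcs of circle $i$, which we call its *ambiguous region*. Each step of the relevant pair lands there with conditional probability $\mu$, whichever member is active.

*(a)* Take $\mu=1/(8\ell)$. Each pair has at most $4\ell$ steps by the end of the round. So, at any step of the round, a given circle's ambiguous region is still unvisited with probability at least $\frac12$.

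In that case $\sigma_i$ is uniform given the labeled past. An observation in the region then gives no information about the current activity. Neither activity has conditional probability above $\frac34$, so the learner errs with probability at least $\frac14$. The round contributes at least $J\ell\mu/8=J/64$ expected mistakes.

*(b)* Take $\mu=\kappa/(\gamma^2\ell)$ with $\kappa=2^{-16}$. Let $\mathbb P$ be the joint law of $\sigma$ and the observations up to the end of the round. Define $\mathbb Q$ by setting $h=0$ on all ambiguous regions in the warm-up and transition densities. Under $\mathbb Q$ the observations are independent of $\sigma$.

A step is ambiguous with probability $\mu d/2$. Each warm-up step therefore contributes $(\mu d/2)\ln2$ to the relative entropy. The first step of a block contributes nothing.

The two transition densities differ by $4\gamma$ when $x$ or $x'$ is ambiguous, and agree otherwise. Both are at least $\frac12$. Bounding relative entropy by $\chi^2$, each transition contributes at most $32\gamma^2\mu d$. There are at most $K\ell$ transitions, and $w\mu\le\kappa$, so

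$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le2\kappa J+128\kappa J\le J/256. \tag{10}$$

Call a circle *busy* if its ambiguous region receives at least $\mu\ell/2$ steps in this round. The number received is binomial with mean $\mu\ell\ge16$. By Chebyshev's inequality, each circle is busy with probability at least $\frac34$. By Markov's inequality, at least half of the circles are busy with probability at least $\frac12$.

Given a naming of the tags, call a busy circle *lost* if at least half of its ambiguous steps in this round are mistakes. Let $E$ be the event that at least half of the circles are busy, yet some naming loses fewer than $J/8$.

Under $\mathbb Q$, fix the observations and a naming. Each busy circle is lost for at least one value of its bit, and the bits are independent. There are at most $e^{c_0Kd}$ namings. Hoeffding's inequality gives, for small $c_0$,

$$\mathbb Q(E)\le e^{c_0Kd}e^{-J/16}\le e^{-J/32}.$$

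By data processing and (10),

$$\mathbb P(E)\le\frac{J/256+\ln2}{J/32}\le\frac14,$$

since $J\ge1/(4c_0)$ is large. With probability at least $\frac14$, every naming therefore makes at least

$$\frac J8\cdot\frac{\mu\ell}4=\frac{\kappa J}{32\gamma^2}$$

mistakes in this round. Summing over usable rounds proves (b).

*(c)* Use the same activities without warm-up. Give each pair one block of $\ell=\lfloor2T/K\rfloor$ steps, extending the last block to time $T$. Within a block, choose the active member independently and uniformly at every step.

The observations are now independent of the angles. Apply the argument of (b) to the first $\ell$ steps of each block, with $\mu=2/d$ and $\mathbb P=\mathbb Q$. With probability at least $\frac14$, every naming makes at least $J\mu\ell/32=K\ell/64\ge T/64$ mistakes. □

### Proof of Theorem 3

Lemma 1 does not require persistence. Use it with $\gamma=\frac12$ and $b=0$.

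Let $t_0$ be the time of the last review, initially 0. Request a review after step $t$ if some $C\in\mathcal C$ has $N_t(C)\ge4(N_{t_0}(C)+u)$. At a review, consider each observed activity $j$ that has no rule, or whose count has at least doubled since its last rule. Create a rule named $j$ whose set contains exactly the past observations of $j$. Such a set exists, since $C_j$ qualifies. Predict with the newest applicable rule.

By Lemma 1, a review implies $\bar N_t(C)>2\bar N_{t_0}(C)$. By (4), some activity then has $n_j(t)>2n_j(t_0)$. There are therefore at most $K(\log_2T+1)$ reviews. The same bound holds for the number of rules.

Consider a step $s$ of activity $j$ with $n_j(s)>8u$, and let $t_0$ be the preceding review. The review condition applied to $C_j$ gives $n_j(s)\le4n_j(t_0)+4u$, so $n_j(s)\le8n_j(t_0)$. Hence $j$ has a latest rule $R$, and $n_j(s)\le16n_j(t_R)$. This is (9) with 16 in place of 4.

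Regard each rule as genuine for the activity it names. It satisfies (7) and (8) with $\omega(R)=u$. The argument for covered stages now bounds the mistakes on these steps by $O(Ku\log T)$, with failure probability at most $\delta/2$. At most $8Ku$ steps remain. □
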